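# Multi-Variable Branching: Closing the 0-1 Knapsack Gap to ε at Depth log^{2+o(1)}(1/ε)

Claude

*Autonomous unpublished manuscript*

We study how small a linear programming based branch-and-bound tree for the 0-1 knapsack problem can be when branching on sums of variables is allowed. Yang, Boland, and Savelsbergh (2021) showed that such branching gives exponential savings on one family of instances. We prove bounds that hold for all instances. Every instance has a multi-variable branching tree of depth $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ whose dual bound is within a factor $1+\varepsilon$ of the optimal value, whatever the number $n$ of items and the size of the coefficients. Some instances require depth $\Omega(\log^2(1/\varepsilon))$, whereas single-variable branching can require depth $n-O(1/\varepsilon)$. If weights and profits are integers of size at most $R$, optimality can be proved with $(nR)^{O(\log R)}$ nodes. For $2^9\le R\le n^{O(1)}$, this is best possible up to the constant in the exponent. Trees of quasi-polynomial size also exist when only the weights, or only the profits, are polynomially bounded integers. The results concern the existence of small trees, not the time needed to find them.

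*Key words:* 0-1 knapsack problem, branch and bound, multi-variable branching, tree size, approximation scheme

## 1. Introduction

The effectiveness of linear programming (LP) based branch and bound (Land and Doig 1960) depends on the disjunctions available for branching. Yang et al. (2021) investigate *multi-variable branching*, which uses disjunctions
$$x(S)\le k\quad\text{or}\quad x(S)\ge k+1,\qquad\text{where } x(S)=\sum_{i\in S}x_i\text{ and }k\in\mathbb Z. \tag{1.1}$$
Their test case is the 0-1 knapsack problem
$$z^*=\max\{p\cdot x:\ w\cdot x\le b,\ x\in\{0,1\}^n\},$$
with positive integer data and $w_i\le b$ for all $i\in[n]$. They solve in at most seven nodes a family from Chvátal (1980) on which single-variable branching needs exponentially many, and they observe smaller trees in experiments. This leaves open whether the gain depends on special structure, or whether multi-variable branching comes with a guarantee for the knapsack problem as a whole.

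We show that it does. Say that a tree *certifies* the bound $\beta$ if the LP relaxation at every leaf is infeasible or has value at most $\beta$, and that it *solves* the instance if it certifies $z^*$. Our contributions are as follows.

- For every instance and every $0<\varepsilon\le1/4$, the bound $(1+\varepsilon)z^*$ can be certified at depth $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$. Depth $\Omega(\log^2(1/\varepsilon))$ is sometimes necessary.
- Every instance with weights and profits at most $R$, where $R\ge2$, can be solved at depth $O(\log R\,\log(nR))$. For $2^9\le R\le n^{O(1)}$, the worst-case size of a smallest tree is $n^{\Theta(\log R)}$.
- If only the weights, or only the profits, are at most $R$, then depth $\log^{2+o(1)}(nR)$ suffices. Thus, the instances that the standard dynamic programs solve in polynomial time all have trees of quasi-polynomial size.

The tools behind these bounds, Theorems 1 and 2, apply to 0-1 programs with several constraints.

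To establish notation, a *tree* is a binary tree with a disjunction (1.1) at every inner node. As is usual in the study of tree size, we do not require the disjunction to cut off a particular LP solution. For an integer $N\ge2$, let
$$X_N=\{x\in[0,1]^n:\ x([n])\le N\}.$$
Unless stated otherwise, $N=n\ge 2$. The *region* of a node is the set of points of $X_N$ that satisfy the branching constraints leading to it. It does not involve the knapsack constraint. Nodes with an empty region are always made leaves.

If $x(S)$ lies between integers $\alpha$ and $\alpha+k$ on a region, then bisection of depth $\lceil\log(k+1)\rceil$ makes $x(S)$ a constant integer on each resulting region. We call this *fixing* $x(S)$. The *digits* of an integer vector are the 0-1 vectors in the binary expansions of its positive and negative parts. Logarithms have base two.

Section 2 reviews related work. Section 3 treats bounded coefficients, and Section 4 treats arbitrary coefficients and approximation. Section 5 gives the examples that yield the lower bounds, and Section 6 closes with open questions.

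## 2. Relevant Literature

### 2.1. Single-variable branching and approximation

Jeroslow (1974) shows that single-variable branching can need exponentially many nodes even when all weights equal two. Chvátal (1980) gives exponential bounds for a stronger class of algorithms. The closest earlier positive result is due to Encz et al. (2025), who prove that best-first single-variable branch and bound is a polynomial-time approximation scheme. For one knapsack, their bound is $n^{O(1/\varepsilon^2)}$ nodes.

Other ways of obtaining a dual bound within $1+\varepsilon$ include the disjunctive formulation of Bienstock (2008) and the Lasserre hierarchy (Karlin et al. 2011). Both have size $n^{O(1/\varepsilon)}$, although, unlike a search tree, they do not depend on the profits.

### 2.2. Multi-variable branching

Krishnamoorthy and Pataki (2009) and Yang et al. (2021) identify structured knapsack instances on which a few well-chosen disjunctions suffice. Basu et al. (2022) show that disjunctions with small support do not suffice for Jeroslow's instances. Lower bounds for disjunctions with arbitrary coefficients, on other problems, are given by Dadush and Tiwari (2020), Dey et al. (2023), and Gläser and Pfetsch (2024).

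Beame et al. (2018) refute parity systems by repeated halving. Applied to digits, their method gives depth $O(\log R\log^2n)$ when weights and profits are both at most $R$. For $R\le n^{O(1)}$, this exceeds our bound by a factor of order $\log n$. The method does not extend directly to large profits, because (1.1) does not allow branching on the profit of half of the items.

### 2.3. Sources of the techniques

Lemma 4 is a version of the halving argument just mentioned. Lemma 1 is a pigeonhole argument of the kind used by Eisenbrand and Shmonin (2006). Discarding a few items so that the others can absorb rounding errors is an idea from the study of dense subset sums (Galil and Margalit 1991, Conlon et al. 2023).

Section 4 uses the weighted majority algorithm of Littlestone and Warmuth (1994), the profit rounding of Ibarra and Kim (1975), and the isolation argument of Beier and Vöcking (2006). The probability estimate in Section 5 is of the type introduced by Halász (1977), and its proof follows Ferber et al. (2022).

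## 3. Bounded Coefficients and Multi-Variable Branching

Let $A\in\mathbb Z^{m\times n}$ have columns $a_i$ and entries of absolute value at most $R\ge1$. Vectors indexed by a subset of $[n]$ are extended by zeros, and $x_I$ denotes the restriction of $x$ to $I$. A vector $t$ is *attained on* $I$ if $t=Ay$ for some $y\in\{0,1\}^I$.

We can make $Ax$ constant by fixing the sums given by the digits of its rows. The difficulty is to dispose of the nodes at which this constant is not attained. We show that, after some preparation, such a node has a set of variables that can hardly move. These variables are cheap to split off, and this can happen only a few times.

Let $\ell=\lceil 8m\log(2mR)\rceil$. Since $2\ell^2R+1\le 11(2mR)^4\le(2mR)^8$, we have
$$(2\ell^2R+1)^m\le 2^\ell. \tag{3.1}$$
A *relation* on $I$ is a nonzero $v\in\mathbb Z^I$ with $Av=0$. It is *short* if $\|v\|_1\le\ell^2$.

**Lemma 1.** *Every set of $\ell$ items has a relation with entries in $\{0,\pm1\}$. Every set of $\lceil\ell/\log\ell\rceil$ items has a short relation.*

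*Proof.* By (3.1), the $2^\ell$ subset sums of $\ell$ columns take fewer than $2^\ell$ values, so two coincide. For $k=\lceil \ell/\log\ell\rceil\le\ell$, there are more than $2^\ell$ combinations of $k$ columns with coefficients in $\{0,\dots,\ell\}$. By (3.1), two of these coincide as well. In both cases, take the difference. □

A *representation* of item $i$ is a vector $v\in\{0,\pm1\}^n$ with $\|v\|_1\le\ell$ and $Av=a_i$. The unit vector $e_i$ is one example. A set $I$ is *robust* if, for every $X\subseteq I$ with $|X|\le4\ell^6$, every $i\in I$ has a representation supported in $I\setminus X$.

**Corollary 1.** *Every set of items can be made robust by deleting at most $4\ell^7$ items.*

*Proof.* While the set is not robust, take a violating pair $(X,i)$, record $i$, and delete $X$. Necessarily $i\in X$, so the recorded items are distinct. If $\ell$ items were recorded, they would have a $\{0,\pm1\}$ relation. This relation would represent the earliest item in its support by later ones, contrary to the choice of that item. □

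Call a rational subspace $H\subseteq\mathbb R^I$ *admissible* if it contains the rows of $A$ restricted to $I$ and is orthogonal to every short relation on $I$. Call it *saturated* if, in addition, every integer vector within $\ell_\infty$-distance $\kappa=1/(2\ell^2)$ of $H$ belongs to $H$. We write $V=H^\perp$.

Given an admissible $H$, choose a maximal set $B\subseteq I$ with no $\{0,\pm1\}$ relation. Then $|B|<\ell$. Every $i\in I$ has a representation $u^i$ supported in $B$, with $u^i=e_i$ for $i\in B$. Since $e_i-u^i\in V$, the map $\phi(y)=\sum_{i\in I}y_iu^i$ satisfies
$$y-\phi(y)\in V\qquad\text{for all }y\in\mathbb R^I. \tag{3.2}$$
In particular, a vector in $H$ is determined by its entries on $B$, so $\dim H<\ell$.

The *height* of $H$ is the minimum, over integer matrices $U$ whose rows form a basis of $H$, of the largest absolute value of a maximal minor of $U$. It is a positive integer. The zero space has height one.

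**Lemma 2.** *Let $H$ be admissible.*

*(a) Restricting the vectors of $H$ to a subset of $I$ gives an admissible space of no larger height.*

*(b) If $\pi\in\mathbb Z^I\setminus H$ and $\|\pi-h\|_\infty\le\kappa$ for some $h\in H$, then $H+\mathbb R\pi$ is admissible, and its height is smaller by a factor of at least $2\ell$.*

*Proof.* Let $U$ attain the height of $H$, and let $d=\dim H$.

(a) Admissibility is clear, and it suffices to delete one column $i$. If the rank stays $d$, the new maximal minors are among the old ones. Otherwise, use unimodular row operations to leave a single nonzero entry in column $i$. The other $d-1$ rows form a basis of the restricted space. Their maximal minors, multiplied by that entry, are maximal minors of $U$ up to sign.

(b) For a short relation $v$, the integer $\pi\cdot v=(\pi-h)\cdot v$ has absolute value at most $1/2$, so it is zero. Appending $\pi$ to $U$ gives the same maximal minors as appending $\pi-h$. Expansion along the new row bounds them by $(d+1)\kappa\le1/(2\ell)$ times the height of $H$. □

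We use the following transference theorem of Banaszczyk (1993). If $\Lambda$ is a lattice of rank $k$ and every nonzero vector of its dual lattice has Euclidean length at least $\lambda$, then every point in the span of $\Lambda$ is within distance $k/(2\lambda)$ of $\Lambda$.

**Lemma 3.** *Let $H$ be saturated, let $x^0\in\mathbb Z^I$, and let $y\in x^0+V$ have at most $\ell$ fractional entries. Then there is $\delta\in\mathbb Z^B$ with $\|\delta\|_\infty\le2\ell^4$ and $\lfloor y\rfloor+\delta\in x^0+V$.*

*Proof.* Let $V_B=V\cap\mathbb R^B$ and $\Lambda=V_B\cap\mathbb Z^B$. The dual lattice of $\Lambda$ is the orthogonal projection of $\mathbb Z^B$ onto $V_B$.

Suppose that some $g\in\mathbb Z^B$ has a nonzero projection $\rho$ with $\|\rho\|_2\le\kappa/\ell$. Define $\pi_i=g\cdot u^i$ and $h_i=(g-\rho)\cdot u^i$ for $i\in I$. By (3.2), $\phi(V)\subseteq V_B$. Hence $h\cdot v=(g-\rho)\cdot\phi(v)=0$ for all $v\in V$, and so $h\in H$. Moreover, $\pi$ is integral and $\|\pi-h\|_\infty\le\kappa$. But $\rho\in V$ and $\pi\cdot\rho=\|\rho\|_2^2\ne0$, so $\pi\notin H$. This contradicts saturation.

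By the transference theorem, every point of $V_B$ is therefore within distance $\ell^2/(2\kappa)=\ell^4$ of $\Lambda$. Since $\phi(y)-\phi(x^0)\in V_B$, there is $\zeta\in\phi(x^0)+\Lambda$ with $\|\zeta-\phi(y)\|_2\le\ell^4$. Take $\delta=\zeta-\phi(\lfloor y\rfloor)$. Then $\|\delta\|_\infty\le\ell^4+\ell$, and (3.2) gives $\lfloor y\rfloor+\delta\in x^0+V$. □

Let $s=4\ell^8$. A set $E$ of items is *stiff* on a set of points if there is $\hat x\in\{0,1\}^E$ such that $\|x_E-\hat x\|_1\le s$ for all of these points $x$.

**Proposition 1.** *Let $I$ be robust, $H$ saturated, and $x^0\in\mathbb Z^I$. Suppose that $P=(x^0+V)\cap[0,1]^I$ is nonempty and has no integer point. Then there are a set $E\subseteq I$ that is stiff on $P$ and an item $i^*\in E$ such that no short relation on $(I\setminus E)\cup\{i^*\}$ involves $i^*$.*

*Proof.* For each $j\in B$ and each sign $\sigma\in\{\pm1\}$, choose $2\ell^4$ vectors $v$ such that $\sigma v$ is a representation of $j$ supported in $I$. Call these vectors *switches*. Their supports have total size at most $4\ell^6$, so by robustness they can be chosen one at a time with pairwise disjoint supports. Every switch for $(j,\sigma)$ satisfies $v-\sigma e_j\in V$.

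Let $\Phi$ be the face of $[0,1]^I$ on which $y_i=0$ wherever a switch has entry $1$, and $y_i=1$ wherever a switch has entry $-1$. Adding any collection of switches to a 0-1 point of $\Phi$ gives a 0-1 point.

Suppose that $P\cap\Phi\neq\emptyset$. A vertex $y$ of this polytope has at most $\dim H<\ell$ fractional entries. Take $\delta$ from Lemma 3. For each $j\in B$, add to $\lfloor y\rfloor$ exactly $|\delta_j|$ switches for $j$ with the sign of $\delta_j$. The result is a 0-1 point of $x^0+V$, a contradiction.

Hence $\Phi$ and $x^0+V$ are disjoint. Separating them gives $h\in H$ with $\|h\|_\infty=1$ and $h\cdot y<h\cdot x^0$ for all $y\in\Phi$. Let $\hat x\in\{0,1\}^I$ maximize $h$ over the cube. As $\Phi$ prescribes at most $4\ell^6$ coordinates, $h\cdot\hat x-4\ell^6<h\cdot x^0$. Thus, every $x\in P$ satisfies
$$\sum_{i\in I}|h_i|\,|x_i-\hat x_i|=h\cdot\hat x-h\cdot x^0<4\ell^6 .$$
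It follows that $E=\{i:|h_i|\ge\ell^{-2}\}$ is stiff on $P$.

Choose $i^*$ with $|h_{i^*}|=1$. A short relation $v$ on $(I\setminus E)\cup\{i^*\}$ with $v_{i^*}\ne0$ would satisfy $|h\cdot v|\ge1-(\ell^2-1)/\ell^2>0$, contradicting admissibility. □

If $E$ is stiff on a region, then any sum $x(S)$ with $S\subseteq E$ can be fixed at depth $O(\log s)=O(\log\ell)$.

**Lemma 4.** *Suppose that $E$ is stiff on the region of a node, and that $Ax_E$ is constant on the region and not attained on $E$. Then the node has a subtree of depth $O(\ell\log^2\ell)$ in which all leaf regions are empty.*

*Proof.* Group the items of $E$ by the pair $(a_i,\hat x_i)$, and order the at most $2^{\ell+1}$ groups. The *deviation* of $F\subseteq E$ is $\sum_{i\in F}|x_i-\hat x_i|$. It can be made a constant integer by fixing two sums.

Fix the deviation $k\le s$ of $E$. If $k=0$, the region is empty, because $Ax_E\ne A\hat x$. Otherwise, bisect over the groups, each time fixing the deviation of an initial segment. After $O(\ell)$ steps, we have a group $G$ such that the union $E'$ of the earlier groups and the union $E''$ of the later groups each have constant deviation at most $k/2$.

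Now $x(G)$ is a constant integer, so $Ax_G$ is constant and attained on $G$. Make $Ax_{E'}$ constant by fixing at most $\ell$ digit sums. Then $Ax_{E''}$ is constant too. At least one of these two vectors is not attained on its set, and we continue with that set. There are $O(\log s)$ rounds, each of depth $O(\ell\log\ell)$. □

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ have entries of absolute value at most $R$, and let $\ell=\lceil8m\log(2mR)\rceil$. There is a tree on $X_N$ of depth $O(\ell\log N+\ell^2)$ such that, on every nonempty leaf region, $Ax$ is constant and equals $Ay$ for some $y\in\{0,1\}^n$.*

*Proof.* Let $M$ be the 0-1 matrix formed by the digits of the rows of $A$. It has at most $2m(\log R+1)\le\ell$ rows. Fix $Mx$, which makes $Ax$ constant. If $Ax$ is attained on $[n]$, stop. Otherwise, we construct a subtree in which all leaf regions are empty.

Start with $I=[n]$, and let $H$ be the row space of $A$. Its height is at most $(mR)^m\le2^\ell$. We maintain the following properties on every nonempty region:

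- $M$ is a 0-1 matrix with columns indexed by $I$, and $Mx_I$ is a constant integer vector;
- $H\subseteq\mathbb R^I$ is admissible and lies in the row space of $M$;
- the constant vector $Ax_I$ is not attained on $I$.

To *remove* a stiff set $E\subseteq I$, fix $Mx_E$, which makes $Ax_E$ constant. If $Ax_E$ is not attained on $E$, finish with Lemma 4. Otherwise, replace $I$ by $I\setminus E$ and restrict $M$ and $H$. The three properties persist. Now repeat the following steps.

*Step 1.* Make $I$ robust by removing the set given by Corollary 1. This set is stiff because it has at most $s$ items.

*Step 2.* While $H$ is not saturated, take $\pi$ and $h$ as in Lemma 2(b) and write $h=M^\top\theta$. If $M$ has $q$ rows, then
$$\pi'=\pi-M^\top\lfloor\theta\rfloor=(\pi-h)+M^\top(\theta-\lfloor\theta\rfloor) \tag{3.3}$$
is an integer vector with entries in $\{0,\dots,q\}$. Append its digits to $M$, fix the new sums, and replace $H$ by $H+\mathbb R\pi$.

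*Step 3.* On the region, $x_I$ lies in a single rational translate of $V$. Suppose that this translate has no integer point. By the integer Farkas lemma (Schrijver 1986, Corollary 4.1a), some $\pi\in H\cap\mathbb Z^I$ takes a fractional value on it. Form $\pi'$ as in (3.3) with $h=\pi$. Then $\pi'\cdot x_I$ is fractional as well. Fixing the digit sums of $\pi'$ leaves only empty regions, and we finish.

*Step 4.* Otherwise, Proposition 1 applies, because a 0-1 point of the translate would attain $Ax_I$. Record $i^*$ and remove $E$.

It remains to bound the length of a path. By Lemma 2, the space $H$ is enlarged at most $\ell/\log(2\ell)$ times in total. While $q\le3\ell$, each enlargement adds at most $2\log(2\ell)$ rows. So $M$ never has more than $3\ell$ rows. The initial fixing and Steps 2 and 3 therefore contribute $O(\ell\log N)$ in total.

The recorded items are distinct and have no short relation. Indeed, such a relation would contradict Proposition 1 for the earliest item in its support. By Lemma 1, there are $O(\ell/\log\ell)$ repetitions. Each removal has depth $O(\ell\log\ell)$, so the removals contribute $O(\ell^2)$. Lemma 4 is used at most once and also contributes $O(\ell^2)$. □

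**Corollary 2.** *A 0-1 knapsack instance with weights and profits at most $R$, where $R\ge2$, is solved by a tree of depth $O(\log R\,\log(nR))$, and hence with $(nR)^{O(\log R)}$ nodes.*

*Proof.* Apply Theorem 1 to the matrix with rows $w$ and $p$. Every LP solution at a leaf has the same weight and profit as a 0-1 point, so its profit is at most $z^*$. □

The same proof works for any fixed number of constraints with coefficients of absolute value at most $R$. The tree does not depend on the right-hand sides.

## 4. Arbitrary Coefficients and Multi-Variable Branching

### 4.1. One unrestricted row

We now add a row $c$ of arbitrary real numbers. Rounding $c$ at the root does not work, because the precision needed differs from one part of the cube to another. Instead, the tree finds a precision $\tau$ with two properties. First, on the variables not yet fixed, $c$ is within $\tau$ of a combination of a few small integer rows. Second, every remaining 0-1 solution is suboptimal by at least $\tau$. The second property pays for the rounding error in the first.

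**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ have entries of absolute value at most $R$, let $c\in\mathbb R^n$, and let $L=m\log(2NR)$. There is a tree on $X_N$ of depth $O(L^2\log^2L)$ such that, for every point $x$ of a leaf region, some $y\in\{0,1\}^n$ satisfies $Ay=Ax$ and $c\cdot y\ge c\cdot x$.*

*Proof.* Append an all-ones row to $A$ and apply Theorem 1, with $\ell=O(L\log L)$. Consider a nonempty leaf region, on which $Ax=t$, and let
$$F=\max\{c\cdot y:\ Ay=t,\ y\in\{0,1\}^n\}.$$
We extend the tree until $c\cdot x\le F$ on every leaf region below this node.

*Step 1: Reducing the number of variables.* Among the items with a given column, call the $N$ with the largest $c_i$ *heads*. If there are at most $N$, all are heads. Any others form the *tail* of that column. Raise $c_i$ on each tail to the smallest value among the heads with that column. This can only increase $c\cdot x$, so it suffices to prove $c\cdot x\le F$ for the new $c$.

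A *block* is a single head or an entire tail. There are $2^{O(L)}$ blocks. We write $x_j$ for the sum of the variables in block $j$, and $a_j$ and $c_j$ for their common coefficients.

A *solution* is a vector $y$ indexed by blocks such that $\sum_ja_jy_j=t$, with $y_j\in\{0,1\}$ for heads and $y_j\in\mathbb Z_{\ge0}$ for tails. We impose no upper bound on tails. The all-ones row gives $\sum_jy_j\le N$. So the units on a tail can be moved to unused heads with the same column without lowering the value. Therefore, every solution has
$$\Delta(y):=F-c\cdot y\ge0 .$$

*Step 2: Choosing centers.* Let $K=(2NR+1)^{m+1}$, which bounds the number of distinct sums of at most $N$ columns. Let $r=\lceil2\log(K+1)\rceil=O(L)$. For a nonempty set $D$ of blocks, define
$$\operatorname{sep}(D)=\min\Big\{\Big|\sum_{j\in D}v_jc_j\Big|:\ v\in\{0,\pm1\}^D,\ v\neq0\Big\}.$$

Scan the solutions in order of nondecreasing $\Delta$. Make $y$ a *center* if, for every earlier center $y'$, there is a set $D$ of $r$ heads, on each of which $y$ and $y'$ differ, with $\operatorname{sep}(D)>\Delta(y)$. The following statement then holds, with $y'=y$ when $y$ is itself a center.

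> (∗) For every solution $y$, there is a center $y'$ such that every set $D$ of $r$ heads on which $y$ and $y'$ differ has $\operatorname{sep}(D)\le\Delta(y)$.

We claim that there are at most $K$ centers. Suppose that there are $K+1$, and choose a set $S$ of heads uniformly at random. Let $y'$ and $y$ be two of these centers, with $y'$ earlier, and let $Z=\sum_{j\in S}c_j(y_j-y'_j)$.

If $Ay_S=Ay'_S$, then exchanging the parts of $y$ and $y'$ on $S$ gives two solutions, of values $c\cdot y-Z$ and $c\cdot y'+Z$. Neither value exceeds $F$, so
$$-\Delta(y)\le Z\le\Delta(y')\le\Delta(y). \tag{4.1}$$

Take the set $D$ for this pair and condition on $S\setminus D$. The $2^r$ equally likely values of $Z$ are pairwise more than $\Delta(y)$ apart, so at most two of them satisfy (4.1). Thus, $Ay_S=Ay'_S$ has probability at most $2^{1-r}$. Since $\binom{K+1}{2}2^{1-r}<1$, some $S$ makes all $K+1$ vectors $Ay_S$ distinct. This contradicts the choice of $K$ and proves the claim.

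*Step 3: Branching on wrong predictions.* We perform up to $5r$ rounds, each adding one block to an initially empty set $B$. Every center starts with weight one.

At the start of round $k$, define a prediction $\hat y$ on the blocks outside $B$. On a head, it is the weighted majority value among the centers, with ties broken arbitrarily. On a tail, it is zero. For every block $j$, also let
$$\rho_j=\min\Big\{\Big|c_j-\sum_{i\in B}v_ic_i\Big|:\ v\in\{0,\pm1\}^B\Big\},$$
so that $\rho_j=0$ for $j\in B$. Order the blocks outside $B$ by nonincreasing $\rho_j$.

Two branchings decide whether $\sum_j|x_j-\hat y_j|$ over an initial segment is zero or at least one. One is on the variables predicted to be zero, and the other is on those predicted to be one. If the sum over all these blocks is zero, set $\tau_k=0$ and stop. Otherwise, bisection of depth $O(L)$ finds a block $j$ with $|x_j-\hat y_j|\ge1$ such that $x$ equals $\hat y$ on all earlier blocks. Set $\tau_k=\rho_j$ and add $j$ to $B$.

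If $j$ is a tail, we have learned that $x_j\ge1$. If $j$ is a head, we have learned that $x_j=1-\hat y_j$, and we halve the weight of every center that disagrees with this value. The rounds have total depth $O(L^2)$.

*Step 4: The remaining solutions are suboptimal.* Let $\tau=\min_k\tau_k$. We claim that every solution $y$ that agrees with what we have learned on $B$ satisfies
$$\Delta(y)\ge\tau. \tag{4.2}$$
We may assume that $\tau>0$, so that $|B|=5r$. Considering the last block that appears in a signed sum shows that $\operatorname{sep}(B)\ge\tau$.

*Case 1: $B$ contains at least $r$ tails.* The solution $y$ is positive on all of them, so there are at most $N$. Since $2^r>K$, two subsets of these tails have the same column sum. Let $v$ be the difference of their indicator vectors. Both $y+v$ and $y-v$ are solutions, and so $\Delta(y)\ge|c\cdot v|\ge\tau$.

*Case 2: $B$ contains more than $4r$ heads.* Each of these heads multiplied the total weight of the centers by at most $3/4$. Let $y'$ be the center given by (∗), and suppose that it differs from $y$ on $e$ heads of $B$. Its final weight is $2^{-e}\le K(3/4)^{4r}$. Hence $e\ge4r\log(4/3)-r/2\ge r$. Any $r$ of these heads form a set $D$ with $\operatorname{sep}(D)\ge\tau$, and (∗) gives (4.2).

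*Step 5: Rounding.* Take a round $k$ with $\tau_k=\tau$. Let $B'$, $\rho$, and $\hat y$ be the set $B$, the distances, and the prediction at the start of that round. The variables of every block with $\rho_j>\tau$ equal their predicted values on the current region. Call these blocks *frozen*. For every other block, we can write
$$c_j=\sum_{i\in B'}u_{ij}c_i+\frac{\tau}{N}g_j+f_j, \tag{4.3}$$
where $u_{ij}\in\{0,\pm1\}$, $g_j\in\{-N,\dots,N\}$, and $0\le f_j\le\tau/N$. Set $u_{ij}=g_j=f_j=0$ on frozen blocks.

Form a matrix $A'$ over the original variables, constant on each block, with the following rows:

- the digits of the rows of $A$, and the digits of $g$;
- the vectors $(u_{ij})_j$ for $i\in B'$;
- the indicator vector of each block in $B$;
- the indicator vector of the variables frozen at zero, and that of the variables frozen at one.

This matrix has $O(L)$ rows and entries in $\{0,\pm1\}$. Attach the tree of Theorem 1 for $A'$, which has depth $O(L^2\log^2L)$.

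For a point $x$ in a resulting leaf region, there is a 0-1 vector $y$ with $A'y=A'x$. Its block sums form a solution that agrees with $x$ on $B$ and on the frozen blocks. By (4.3),
$$c\cdot x-c\cdot y=\sum_jf_j(x_j-y_j)\le\frac\tau N\sum_jx_j\le\tau .$$
By (4.2), $c\cdot y\le F-\tau$. Hence $c\cdot x\le F$. □

### 4.2. Consequences for the knapsack problem

**Corollary 3.** *A 0-1 knapsack instance in which all weights, or all profits, are at most $R$ is solved by a tree of depth $O(L^2\log^2L)$, where $L=\log(2nR)$.*

*Proof.* Apply Theorem 2 with $(A,c)=(w,p)$ or with $(A,c)=(p,-w)$. In both cases, for every LP solution at a leaf, there is a 0-1 point of no larger weight and no smaller profit. □

**Theorem 3.** *For every 0-1 knapsack instance and every $0<\varepsilon\le1/4$, there is a tree of depth*
$$O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$$
*that certifies $(1+\varepsilon)z^*$. The implied constant is absolute.*

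*Proof.* Let $\delta=\varepsilon/3$ and $J=\{i:p_i>\delta z^*\}$. Every item fits, so $p_i\le z^*$ and the root LP has value at most $2z^*$. Hence every LP solution satisfies $x(J)\le2/\delta$.

Apply Theorem 2 to the variables in $J$, with $N=\lceil2/\delta\rceil$, $c=-w$, and the single row $a_i=\lfloor p_i/(\delta^2z^*)\rfloor\le\delta^{-2}$. Here $L=O(\log(1/\varepsilon))$, which gives the stated depth.

Let $x$ be an LP solution at a leaf. There is $y\in\{0,1\}^J$ with $a\cdot y=a\cdot x_J$ and $w\cdot y\le w\cdot x_J$. Then
$$p\cdot x_J\le\delta^2z^*\big(a\cdot x_J+x(J)\big)\le p\cdot y+2\delta z^*.$$
The rest of $x$ is feasible for the knapsack LP on $[n]\setminus J$ with capacity $b-w\cdot y$. An optimal vertex of that LP has at most one fractional entry, and rounding it down loses at most $\delta z^*$. Together with $y$, this gives a feasible 0-1 point of profit at least $p\cdot x-3\delta z^*$. Thus, $p\cdot x\le(1+\varepsilon)z^*$. □

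Randomness in the profits gives exact solution with no assumption on the size of the weights.

**Corollary 4.** *Fix $w$ and $b$, and let the profits be independent random variables in $[0,1]$ with densities at most $\varphi$. For $0<\gamma<1$, with probability at least $1-\gamma$, the instance is solved by a tree of depth $O(L^2\log^2L)$, where $L=\log(2n\varphi/\gamma)$.*

*Proof.* Let $\eta=\gamma/(2n\varphi)$. Given the other profits, the best value with $x_i=1$ minus the best value with $x_i=0$ equals $p_i$ plus a constant. It lies in $(-\eta,\eta)$ with probability at most $2\eta\varphi$. So, with probability at least $1-\gamma$, the optimal solution $x^*$ beats every other feasible 0-1 point by at least $\eta$.

Apply Theorem 2 with $c=-w$ and the three rows $\lfloor np/\eta\rfloor$, $x^*$, and $\mathbf 1-x^*$. For an LP solution $x$ at a leaf, we obtain a feasible 0-1 point $y$ with the same values on these rows. If $y=x^*$, the last two rows force $x=x^*$. Otherwise, $p\cdot x\le p\cdot y+\eta\le z^*$. □

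## 5. Examples and Analysis

We first compare with single-variable branching, using the example of Jeroslow (1974). Let $p_i=1$, $w_i=2$, and $b=2k+1$, where $k=\lceil1/(2\varepsilon)\rceil-1<n$. Then $z^*=k$.

Consider a node of a single-variable tree that contains an optimal solution. Its LP value is $k+1/2>(1+\varepsilon)z^*$ unless $n-k$ variables are fixed at zero, in which case it contains no other optimal solution. Certifying $(1+\varepsilon)z^*$ by single-variable branching therefore takes depth at least $n-k$ and at least $\binom nk$ leaves.

A weighted version of this example limits multi-variable branching. Let $d\ge1$ and $n\ge4^d$. Choose $a\in\{1,\dots,2^d\}^n$ so that each value occurs at least $k=\lfloor n/2^d\rfloor$ times. Let $t$ be a most frequent value of $a\cdot y$ on $\{0,1\}^n$. By symmetry, we may take $t\ge\frac12\sum_ia_i$. Consider the instance
$$p=a,\qquad w=2a,\qquad b=2t+1, \tag{5.1}$$
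for which $z^*=t$.

**Proposition 2.** *Every tree that certifies $z^*+1/(4n)$ for instance (5.1) has at least $k^{d/2}/(2^dn+1)$ leaves.*

*Proof.* At least a fraction $1/(2^dn+1)$ of all 0-1 points are optimal, and each lies in a leaf region. It suffices to show that the optimal points in one leaf region $Q$ make up at most a fraction $k^{-d/2}$ of all 0-1 points.

Suppose that $Q$ contains an optimal point, and let $\eta=1/(4n)$. The knapsack constraint is $a\cdot x\le t+1/2$, so convexity gives $a\cdot x\le t+\eta$ on all of $Q$. By LP duality, there are at most $n$ inequalities $g^j\cdot x\le\beta_j$, each a branching constraint or a variable bound, and multipliers $\lambda_j\ge0$ such that
$$a=\sum_j\lambda_jg^j\qquad\text{and}\qquad\sum_j\lambda_j\beta_j\le t+\eta .$$
Every optimal $y\in Q$ therefore satisfies $\sum_j\lambda_j(\beta_j-g^j\cdot y)\le\eta$. The slacks are nonnegative integers, so each inequality with $\lambda_j>\eta$ is tight at all such $y$.

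Let $G$ be the 0-1 matrix whose rows are, up to sign, the vectors $g^j$ with $\lambda_j>\eta$, and let $q$ be its number of rows. Then $Gy$ is the same vector $v$ for all optimal $y\in Q$. Moreover, $a$ is within $\ell_\infty$-distance $1/4$ of the row space of $G$. Hence items with different values $a_i$ have different columns $G_i$.

A subspace of dimension less than $d$ contains fewer than $2^d$ vectors with entries in $\{0,1\}$. So any set consisting of one item of each value contains $d$ linearly independent columns. We obtain disjoint sets $D_1,\dots,D_k$, each indexing $d$ independent columns.

For uniform $y\in\{0,1\}^n$, Fourier inversion and Hölder's inequality give
$$\Pr[Gy=v]\le\int_{[0,1]^q}\prod_{i=1}^n|\cos(\pi\,\theta\cdot G_i)|\,d\theta\le\prod_{h=1}^k\Big(\int_{[0,1]^q}\prod_{i\in D_h}|\cos(\pi\,\theta\cdot G_i)|^k\,d\theta\Big)^{1/k}.$$
For linearly independent integer vectors $G_i$, the values $\theta\cdot G_i$ are independent and uniform modulo one. The right-hand side thus equals
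$$\Big(\int_{-1/2}^{1/2}\cos^k(\pi u)\,du\Big)^d\le\Big(\int_{\mathbb R}e^{-k\pi^2u^2/2}\,du\Big)^d\le k^{-d/2}.\qquad\square$$

**Corollary 5.** *(a) For $2^9\le R\le n^{O(1)}$, the worst-case size of a smallest tree that solves an $n$-item instance with weights and profits at most $R$ is $n^{\Theta(\log R)}$.*

*(b) As $\varepsilon\to0$, certifying $(1+\varepsilon)z^*$ can require $2^{\Omega(\log^2(1/\varepsilon))}$ leaves, and hence depth $\Omega(\log^2(1/\varepsilon))$.*

*Proof.* (a) Corollary 2 gives the upper bound. For the lower bound, take $d=\lfloor\log\min\{R/2,\sqrt n\}\rfloor$. For large $n$, we have $d\ge8$ and $d=\Omega(\log R)$. Proposition 2 then gives at least $\lfloor\sqrt n\rfloor^{d/2}/(n^{3/2}+1)=n^{\Omega(d)}$ leaves.

(b) Take the largest $d$ with $\varepsilon\le2^{-5d-2}$, and let $n=4^d$. Since $z^*\le8^d$, we have $\varepsilon z^*\le1/(4n)$. Proposition 2 gives at least $2^{d^2/2}/(8^d+1)$ leaves. □

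## 6. Final Remarks

The advantage of multi-variable branching found by Yang et al. (2021) does not depend on the structure of their instances. In the worst case over all 0-1 knapsack instances, the depth needed to reach a relative gap of $\varepsilon$ is $\log^{2+o(1)}(1/\varepsilon)$, independently of the number of items.

Two questions remain open. First, the bounds in Theorem 3 and Corollary 5(b) differ by a factor of order $(\log\log(1/\varepsilon))^2$. This factor comes entirely from the last application of Theorem 1 in the proof of Theorem 2. Second, our construction uses knowledge of the 0-1 solutions to choose its sets, and its constants are large. It is therefore not a practical branching rule. It would be valuable to know whether a rule guided only by LP solutions, such as the dynamic rule of Yang et al. (2021), achieves polylogarithmic depth.
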